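# On the Optimal Observer Trajectory for Bearings-only Tracking of a Maneuvering Target at High Measurement Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer that measures only bearings maneuvers in order to learn the range of its target, and trajectories for doing so are usually found by numerical search. In this report we analyse the planning problem, over all feedback policies, in the limit of a large number $N$ of bearings with Gaussian noise on a fixed time interval. The target moves in the plane with white-noise acceleration, up to an $L^p$ change of measure that allows maneuvers and confines it to a compact set. The observer has bounded speed, may turn instantly, and stays in a compact convex region separated from that set by a line. We show that the least mean square position error, integrated after a fixed initial period, is asymptotic to $J^*N^{-3/8}$, where $J^*$ is the value of a fully observed control problem. Its running cost comes from a periodic optimisation on a fast timescale. We prove that the most informative periodic motion is a full-speed zigzag across the line of sight, with an explicit leg duration. Policies whose acceleration stays bounded as $N$ grows are worse than the optimum by an unbounded factor.

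## 1 The Main Problem and its Limit

Singh, Kantas, Vo, Doucet and Evans [14] treat observer trajectory planning (OTP) as the minimisation of an expected posterior variance. In [15] they prove that their algorithm drives the gradient of a particle version of this criterion to zero along a subsequence. That leaves open how small the tracking error can be, and which trajectories make it small. We answer both questions to first order in the measurement rate, for a speed-limited observer and the exact posterior. This section states the results. Section 2 solves the optimisation that arises on the fast timescale, and Section 3 proves the main theorem.

**Notation 1** *The Euclidean norm is $|\cdot|$ and the components of $z\in\mathbb R^2$ are $z(1),z(2)$. A periodic function $f$ has mean $\langle f\rangle$ and Fourier series $\sum_k f_ke^{\mathrm i\omega_kx}$. Convolution is written $*$. Constants $C$ may change from line to line and never depend on $N$ or on the policy. Throughout,*
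$$\varepsilon=N^{-1/4},\qquad b=N^{-1/8}.$$

Let $Z_t\in\mathbb R^2$, $0\le t\le1$, be the position of the target. Denote by $P_0$ the law of the nearly constant velocity model
$$d\dot Z_t=\sqrt q\,dW_t, \tag{1}$$
where $q>0$, $W$ is a planar Brownian motion independent of $(Z_0,\dot Z_0)$, and $\dot Z_0$ has moments of all orders. An observer at $A_t$ measures
$$Y_i=\theta(Z_{t_i}-A_{t_i})+\sigma\xi_i,\qquad t_i=i/N,\qquad \theta(z)=\operatorname{atan}\frac{z(1)}{z(2)}, \tag{2}$$
for $1\le i\le N$. Here $\sigma>0$ and the $\xi_i$ are i.i.d. $\mathcal N(0,1)$, independent of the target.

A *policy* is a Borel rule that determines the path of $A$ on $[t_i,t_{i+1}]$ from $Y_1,\dots,Y_i$. The path must start at $a_0$, stay in a set $K$, and be Lipschitz with speed at most $V>0$. Fix $t_*\in(0,1)$. The criterion is
$$J_N(A)=E\int_{t_*}^1|Z_t-\hat Z_t|^2dt,\qquad \hat Z_t=E(Z_t\mid Y_i:t_i\le t), \tag{3}$$
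where the target has a law $P$ satisfying the assumptions below.

**Assumption 1** (Separation) The sets $D,K\subset\mathbb R^2$ are compact, $K$ is convex with $a_0$ in its interior, and $z(2)>0$ for all $z\in\mathcal R:=D-K$.

**Assumption 2** (Target) Under $P$, the target stays in $D$ almost surely. Moreover $dP=\Gamma\,dP_0$ with $\Gamma\in L^p(P_0)$ for some $p\in(1,\infty)$.

**Remark 2** *Assumption 1 is a separation condition of the kind used in [15, Proposition 15]. For an example of Assumption 2, add to (1) a bounded acceleration driven by a hidden Markov chain, and condition on an event of positive probability on which the target stays in $D$. By Girsanov's theorem, $\Gamma$ then has all moments.*

The need for an observer maneuver was analysed in [10]. Optimal maneuvers for stationary or constant velocity targets have been studied through the Fisher information [7, 11, 12]. The closest antecedent of our zigzag is [8], where approximations of the Fisher determinant lead to bang-bang controls. For random target motion, trajectories have been computed from information criteria [9], from Cramér-Rao bounds [6], by simulation [14] and by reinforcement learning [13]. In [4], circular orbits are derived from an upper bound on the error. We know of no earlier determination of the optimal value of (3), or of its sharp asymptotics, for a target with process noise.

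### 1.1 The fast timescale

For $z\in\mathcal R$, put
$$r=|z|,\qquad u=(\sin\theta,\cos\theta)=z/r,\qquad n=(\cos\theta,-\sin\theta),\qquad T=(\sigma^2r^2/q)^{1/4}.$$
The following picture motivates the definitions. The range is learned from the parallax caused by the observer's motion along $n$. Parallax with a period much longer than $T\varepsilon$ is confused with the target's own acceleration. Parallax with a much shorter period is lost in the measurement noise. The observer should therefore oscillate on the timescale $\varepsilon$.

For a bounded periodic scalar function $f$, define
$$Q(f)=\sum_k\frac{\omega_k^2}{1+\omega_k^4}|f_k|^2 .$$
A *pattern* is a measurable periodic velocity $v:\mathbb R\to\mathbb R^2$, of any period, with $|v|\le V$. Its *information* at $z$ is
$$I(z,v)=\frac1{qr^2}\sum_k\frac{\omega_k^2\,|n\cdot v_k|^2}{1+T^4\omega_k^4}=\frac{Q\big(n\cdot v(T\,\cdot)\big)}{\sigma\sqrt q\,r^3}. \tag{4}$$
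We call $v$ *exciting* if $I(z,v)>0$ for every $z\in\mathcal R$. The most information available at mean velocity $w$, $|w|\le V$, is
$$\lambda(z,w)=\sup_{\langle v\rangle=w}I(z,v)=\frac{V^2}{\sigma\sqrt q\,r^3}\,G\Big(\frac{n\cdot w}V,\frac{u\cdot w}V\Big). \tag{5}$$
Here $G(x)$ is the supremum of $Q(v(1))$ over periodic $v$ with $|v|\le1$ and $\langle v\rangle=x$. The function $G$ involves no parameter of the problem.

A square wave with values $\pm1$ and half-period $\ell$ has
$$Q=8\ell^2\sum_{k=1,3,5,\dots}\frac1{\ell^4+\pi^4k^4}.$$
This tends to zero as $\ell\to0$ or $\ell\to\infty$. Let $\kappa$ be its maximum and $\ell_*$ a maximiser. Numerically, $\kappa\approx0.4172$ and $\ell_*\approx3.19$.

**Proposition 3** *Every measurable periodic $f$ with $|f|\le1$ satisfies $Q(f)\le\kappa$. Hence $I(z,\cdot)$ is maximised over all patterns by the zigzag whose velocity alternates between $Vn$ and $-Vn$ with half-period $\ell_*T$.*

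The proof appears in Section 2. We will also use an elementary fact about end effects.

(E) *If a kernel $j$ is bounded by a decaying exponential, and two bounded functions $f,\tilde f$ agree on an interval, then the integrals of $(j*f)^2$ and $(j*\tilde f)^2$ over that interval differ by at most a constant independent of its length.*

Indeed, $j*(f-\tilde f)$ decays exponentially with the distance from the ends of the interval.

**Lemma 4** *(a) $G$ is concave and continuous on the closed unit disc, $\max G=G(0)=\kappa$, and*
$$\kappa(1-|x|)\le G(x)\le\tfrac12(1-|x|^2).$$
*(b) If $|w|<V$, the supremum in (5) may be restricted to exciting patterns.*

*(c) For small $\eta>0$ and $z,z'\in\mathcal R$ with $|z-z'|\le\eta\operatorname{diam}K$,*
$$\lambda(z',(1-\eta)w)\ge(1-C\eta)\lambda(z,w).$$

**Proof.** The form $Q(f)$ is the mean square of $j*f$, where $j$ is the impulse response of $s/(s^2+\sqrt2s+1)$. Take two periodic functions and two long adjacent intervals with lengths in a prescribed ratio. Fill each interval with whole periods of one function, pad it with that function's mean, and repeat periodically. By (E), this proves concavity.

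Proposition 3 gives $\max G=G(0)=\kappa$. The lower bound follows from concavity and $G\ge0$. The upper bound follows from Parseval's identity and $\omega^2/(1+\omega^4)\le1/2$. Concavity gives continuity inside the disc, and the two bounds give it on the boundary.

For (b), take many periods of a nearly optimal pattern and append one turn of the velocity around a small circle centred at $w$.

For (c), let $O$ be the rotation between the frames at $z$ and $z'$. Its angle $\alpha$ is $O(\eta)$. Put $\gamma=(\eta^2+\alpha^2)/(2\eta)=O(\eta)$. For $|x|\le1$,
$$|(1-\eta)Ox-(1-\gamma)x|^2\le(\gamma-\eta)^2+\alpha^2=\gamma^2 .$$
Thus $(1-\eta)Ox=(1-\gamma)x+\gamma x'$ with $|x'|\le1$, so that $G((1-\eta)Ox)\ge(1-\gamma)G(x)$. Also $|z'|/|z|=1+O(\eta)$. ■

### 1.2 The slow timescale

Define the running cost
$$c(z,w)=\sqrt2\,q^{1/4}\lambda(z,w)^{-3/4}\in(0,\infty].$$
A *slow control* is a process $w$, progressively measurable for the filtration of $(Z,\dot Z)$, such that $|w_t|\le V$ and $B_t=a_0+\int_0^tw_sds$ stays in $K$. Put
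$$J^*=\inf_wE\int_{t_*}^1c(Z_t-B_t,w_t)\,dt. \tag{6}$$
In problem (6) the target is fully observed, and no filter appears.

**Theorem 5** *Under Assumptions 1 and 2,*
$$\lim_{N\to\infty}N^{3/8}\inf_AJ_N(A)=J^*,$$
*where the infimum is over all policies. The limit is approached arbitrarily closely by policies that superpose periodic patterns, run on the timescale $\varepsilon$, on a piecewise straight slow path.*

By Lemma 4, $c(z,w)\ge c(z,0)=c_0|z|^{9/4}$, where
$$c_0=\sqrt2\,\kappa^{-3/4}q^{5/8}\sigma^{3/4}V^{-3/2}\approx2.72\,q^{5/8}\sigma^{3/4}V^{-3/2}.$$
A *zigzag policy* moves to an interior point of $K$ before time $t_*$ and then shuttles at full speed across the estimated line of sight. Its legs have duration
$$\ell_*\Big(\frac{\sigma^2r^2}{qN}\Big)^{1/4}, \tag{7}$$
where $r$ is the estimated range. It updates the direction and the duration at finitely many fixed times, waiting for less than one period before each update.

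**Corollary 6** *Under Assumptions 1 and 2,*
$$c_0E\int_{t_*}^1\operatorname{dist}(Z_t,K)^{9/4}dt\;\le\;J^*\;\le\;c_0\min_{a\in K,\ |a-a_0|\le Vt_*}E\int_{t_*}^1|Z_t-a|^{9/4}dt. \tag{8}$$
*In particular $0<J^*<\infty$. Suppose also that $\theta$ varies by less than $\pi/2$ over $\mathcal R$. Then zigzag policies approach the upper bound. They are therefore asymptotically optimal up to the factor $(1+\operatorname{diam}K/\operatorname{dist}(D,K))^{9/4}$. They are asymptotically optimal, with no extra factor, if one of the points $a$ in (8) is the nearest point of $K$ to every point of $D$.*

**Corollary 7** *Let Assumptions 1 and 2 hold.*

*(a) There are open-loop trajectories with $J_N=O(N^{-3/8})$. Feedback can therefore improve only the constant.*

*(b) If a sequence of policies has Lipschitz velocities with $|\ddot A|\le\alpha_N$, for constants $\alpha_N=o(N^{1/4})$, then $N^{3/8}J_N\to\infty$.*

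**Remark 8** *Corollary 7(b) applies to circular arcs of fixed radius, and to any observer with a fixed acceleration bound. Theorem 5 describes vehicles that turn quickly compared with the duration (7). It is a first-order result and gives no error bound for fixed $N$. We do not have a closed form for $G(x)$ when $0<|x|<1$.*

## 2 Optimality of the Zigzag

In this section we prove Proposition 3. Since $Q$ is continuous in $L^2$ of a period, we may assume that $f$ is a step function. We have $Q(f)=\langle\dot x^2\rangle$, where $x$ is the periodic solution of
$$\ddot x+\sqrt2\,\dot x+x=f. \tag{9}$$
Call a periodic solution of (9), for any step function with $|f|\le1$, a *loop*. We must show that over one period
$$\int(\dot x^2-\kappa)\,dt\le0. \tag{10}$$
This is clear for a constant loop. Any other loop is $C^1$ and piecewise analytic, so it consists of finitely many nonconstant arcs, alternately nondecreasing and nonincreasing. On each arc the velocity is a continuous function of the position, with finitely many zeros.

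### 2.1 Reduction to two arcs

That simple closed curves suffice in planar average-cost problems is a general phenomenon [2]. Here there is a short direct argument.

Suppose the loop has at least four arcs, and choose one that covers the shortest distance. Replacing $(x,f)$ by $(-x,-f)$ if necessary, assume that it falls from $x_2$ to $x_1$. The preceding and following arcs both cover $[x_1,x_2]$. The first has zero velocity at $x_2$ and the second has zero velocity at $x_1$. Their velocities therefore agree at some point of $[x_1,x_2]$.

Cutting at this repeated state $(x,\dot x)$ produces a loop with two arcs and a loop with two fewer arcs than before. The integral in (10) is additive. By induction, it suffices to treat loops with two arcs.

### 2.2 Symmetrisation

Let the loop rise from $-\alpha$ to $\beta$ and fall back. If $-\alpha>1$, then (9) would give $\ddot x<0$ along the rising arc, which starts from rest. Thus $\alpha\ge-1$, and likewise $\beta\ge-1$.

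Let $y_1(x)$, $-\alpha\le x\le\beta$, be the velocity on the rising arc. Reflect the falling arc by $x\mapsto-x$, and let $y_2(x)$, $-\beta\le x\le\alpha$, be its velocity. The function $\psi(y)=y-\kappa/y$ is increasing and concave for $y>0$, and
$$\int(\dot x^2-\kappa)\,dt\le\int\psi(y_1)\,dx+\int\psi(y_2)\,dx. \tag{11}$$

For $y\ge0$, define
$$\Theta(x,y)=|\zeta|e^{\arg\zeta},\qquad \zeta=-x+\frac{-1+\mathrm i}{\sqrt2}\,y,\qquad \arg\zeta\in[0,\pi].$$
This function has the following properties.

- It is convex. A function $|\zeta|F(\arg\zeta)$ is convex on a half-plane when $F+F''\ge0$.
- For $y>0$ we have $\partial_y\Theta=\Theta\,y/|\zeta|^2>0$.
- $\Theta(x,0)$ equals $-x$ for $x\le0$ and $e^\pi x$ for $x\ge0$.
- $\Theta(x,\dot x)$ is constant along rising solutions with $f=0$, since then $\dot\zeta=(-1+\mathrm i)\zeta/\sqrt2$.

Hence, along any rising arc, the time derivative of $\Theta(x\mp1,\dot x)$ is $(f\mp1)\partial_y\Theta$. So $\Theta(x-1,\dot x)$ is nonincreasing and $\Theta(x+1,\dot x)$ is nondecreasing. Comparison with the endpoints gives
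$$\Theta(x-1,y_1(x))\le1+\alpha,\qquad\Theta(x+1,y_1(x))\le e^\pi(1+\beta).$$
The same holds for $y_2$ with $\alpha$ and $\beta$ exchanged.

Put $m=(\alpha+\beta)/2>0$ and $x_0=(\beta-\alpha)/2$, and define
$$\bar y(x)=\tfrac12\big(y_1(x+x_0)+y_2(x-x_0)\big),\qquad|x|\le m.$$
By convexity of $\Theta$,
$$\Theta(x-1,\bar y(x))\le1+m,\qquad\Theta(x+1,\bar y(x))\le e^\pi(1+m). \tag{12}$$

We now construct an arc that is at least as fast as $\bar y$. Start from rest at $-m$ and apply $f=1$. Without a switch, the motion would come to rest at $1+e^{-\pi}(1+m)$. This point is at least $m$, by the first inequality of (12) at $x=m$. Therefore $\Theta(x+1,\dot x)$, which starts below $e^\pi(1+m)$, reaches that value along the way. At that moment switch to $f=-1$. The motion then comes to rest at $m$.

Let $y_*(x)$ be the velocity of this arc. At each $x$ it satisfies one of the inequalities (12) with equality, so $\bar y\le y_*$. The arc followed by its reflection is a loop whose forcing is $+1,-1,-1,+1$ for durations $s_1,s_2,s_1,s_2$. This is a square wave, so the loop satisfies (10) by the definition of $\kappa$. Consequently
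$$\int\psi(y_1)\,dx+\int\psi(y_2)\,dx\le2\int\psi(\bar y)\,dx\le2\int\psi(y_*)\,dx\le0.$$
Together with (11), this proves (10). ■

## 3 Proof of Theorem 5

We calculate under $P_0$ and transfer the results to $P$. Modify $\theta$ outside a neighbourhood of $\mathcal R$ so that it is smooth with compact support. This does not change the problem under $P$. Under $P_0$, the observations are still given by (2), and $A$ and $\hat Z$ are the same functions of the observations. Near $\mathcal R$,
$$\nabla\theta=n/r,\qquad\nabla^2\theta=-(un^T+nu^T)/r^2. \tag{13}$$

Let $\mathcal F_t$ be generated by $(Z,\dot Z)$ up to time $t$ and by the $\xi_i$ with $t_i\le t$. The martingale $\Gamma_t=E_0(\Gamma\mid\mathcal F_t)$ depends on the target alone. Since the target's filtration is generated by its initial state and a Brownian motion, $t\mapsto\Gamma_t$ is uniformly continuous in $L^p(P_0)$. Hölder's inequality gives the following.

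(T) *If $\mathcal F_t$-measurable variables $X_N$ are bounded in every $L^k(P_0)$, $k<\infty$, then they are bounded in every $L^k(P)$. Moreover $EX_N=E_0(\Gamma_sX_N)+o(1)$, uniformly as $t-s\downarrow0$.*

The next lemma expresses the classical Kalman-Bucy variance of the double integrator in two ways. Its integrals are over $(-\infty,0]$.

**Lemma 9** *Let $\lambda>0$. The number $\bar c=\sqrt2q^{1/4}\lambda^{-3/4}$ can be approached arbitrarily closely by each of the following:*

*(a) $2\rho(0)-\int(\rho''^2/q+\lambda\rho^2)$, with $\rho$ smooth on $(-\infty,0]$ and of bounded support;*

*(b) $\int(k^2/\lambda+q\tilde k^2)$, with $k\in C_c^\infty(-\infty,0)$, $\int k=1$ and $\int xk(x)\,dx=0$, where $\tilde k$ is the second primitive of $k$ vanishing near $-\infty$.*

**Proof.** Let $\mu=(q\lambda)^{1/4}/\sqrt2$ and $\rho_0(x)=\bar c\,e^{\mu x}\cos\mu x$. Then $\rho_0''''=-q\lambda\rho_0$, $\rho_0''(0)=0$ and $\rho_0'''(0)=-q$. Integration by parts gives $\int(\rho_0''^2/q+\lambda\rho_0^2)=\bar c$.

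Both expressions therefore equal $\bar c$ for $\rho=\rho_0$ and $\tilde k=-\rho_0''/q$. The two conditions on $k$ say that $\tilde k'(0)=1$ and $\tilde k(0)=0$, and they hold. Cut off $\rho_0$ and $\tilde k$ smoothly far to the left. Then approximate $k$ in $L^2$ of a bounded interval by test functions with the same two moments. ■

### 3.1 Verifying the lower bound

#### 3.1.1 A single window

We use the integration by parts behind the van Trees and Bobrovsky-Zakai inequalities [3, 5]. The target is perturbed along a line of sight that is estimated from the data. This choice lets one calculation cover all feedback policies.

Let $\mathcal R_0\subset\mathcal R$ be compact. Let $\Lambda$ be an affine function with $\Lambda(w)\ge\lambda(z,w)$ for $z\in\mathcal R_0$ and $|w|\le V$. Let $\rho\ne0$ be as in Lemma 9(a), with support in $(-M,0]$. Define
$$f(w)=2\rho(0)-\frac1q\int\rho''^2-\Lambda(w)\int\rho^2,\qquad\bar v_t=\frac{\int\rho(x)^2\dot A_{t+bx}\,dx}{\int\rho^2}. \tag{14}$$

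**Lemma 10** *Put $s=t-Mb$. Uniformly over policies, times $t\in[t_*,1]$, and events $\mathcal E\in\mathcal F_s$ on which $Z_s-A_s\in\mathcal R_0$,*
$$b^{-3}E\big(1_{\mathcal E}|Z_t-\hat Z_t|^2\big)\ge E\big(1_{\mathcal E}f(\bar v_t)\big)-o(1).$$

**Proof.** Since $f$ is bounded on the disc, we may assume that $|\dot Z_s|\le M_1$ on $\mathcal E$ and let $M_1\to\infty$ at the end. Evaluate $r,u,n,T$ at $z=Z_s-A_s$. Put
$$\bar Z=Z_s+(t-s)\dot Z_s,\qquad X=u\cdot(Z_t-\bar Z).$$
Let $\hat X$ be $u\cdot(\hat Z_t-\bar Z)$ truncated at $\pm M_2b^{3/2}$, and let $\Delta=X-\hat X$. Both $b^{-3/2}X$ and $b^{-3/2}\Delta$ are bounded in every $L^k(P_0)$, and
$$\Delta^2\le|Z_t-\hat Z_t|^2+4X^21\{|X|>M_2b^{3/2}\}.$$
By (T), the $P$-expectation of the last term divided by $b^3$ tends to zero as $M_2\to\infty$, uniformly in $N$. Write $E_s=E_0(\cdot\mid\mathcal F_s)$. By (T) again, it suffices to prove that, uniformly on $\mathcal E$,
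$$b^{-3}E_s\Delta^2\ge E_sf(\bar v_t)-o(1). \tag{15}$$

*Step 1: integration by parts.* Let $y$ be the vector of observations in $(s,t]$. Given $\mathcal F_s$, the joint law of $y$ and the increments of $W$ is the product of Lebesgue and Wiener measure, weighted by the Gaussian densities of the residuals $y_i-\theta(Z_{t_i}-A_{t_i})$. For fixed $y$, both $A$ and $\hat X$ are fixed.

Let $h:[s,t]\to\mathbb R^2$ depend only on $y$ and $\mathcal F_s$, with $h(s)=\dot h(s)=0$ and $\ddot h$ Lipschitz. A subscript $i$ will denote evaluation at time $t_i$ or at $Z_{t_i}-A_{t_i}$. Put
$$S=\frac1{\sqrt q}\int_s^t\ddot h\cdot dW-\frac1\sigma\sum_i\xi_i\nabla\theta_i\cdot h_i,$$
where the integral is defined pathwise by parts. Let $\partial_h$ denote differentiation with respect to a shift of $Z$ in the direction $h$, with $y$ held fixed. The Cameron-Martin formula, applied for each $y$, gives $E_s\partial_hF=E_s(FS)$. Taking $F=\Delta$ and $F=S$, we obtain
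$$E_s(\Delta S)=E_s\,u\cdot h(t),$$
$$E_sS^2=E_s\Big\{\frac1q\int_s^t|\ddot h|^2+\frac1{\sigma^2}\sum_i(\nabla\theta_i\cdot h_i)^2-\frac1\sigma\sum_i\xi_i\,h_i^T\nabla^2\theta_i\,h_i\Big\}. \tag{16}$$
For the $h$ chosen below, $h$ and its first three derivatives are bounded by a polynomial in $N$ and $\max_i|\xi_i|$. This justifies the differentiations. Since $(\Delta-b^3S)^2\ge0$,
$$b^{-3}E_s\Delta^2\ge2E_s\,u\cdot h(t)-b^3E_sS^2. \tag{17}$$

*Step 2: the direction $h$.* For $\tau\in[s,t]$, let $\beta(\tau)=\theta(Z_\tau-A_\tau)$, and let $Y(\tau)$ be the observation in $(s,t]$ nearest in time. Extend both functions to $\mathbb R$ by repeated reflection. Let $L$ have Fourier transform $1/(1+T^4\omega^4)$. It is even and $C^2$, $L''$ is Lipschitz, and $L$ and its first three derivatives decay exponentially. With $L_\varepsilon=\varepsilon^{-1}L(\cdot/\varepsilon)$, define
$$\hat\beta=L_\varepsilon*Y,\qquad h(\tau)=\rho\Big(\frac{\tau-t}b\Big)\big(\sin\hat\beta(\tau),\cos\hat\beta(\tau)\big).$$

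Consider the event on which $|\dot Z_\tau-\dot Z_s|\le b^{1/3}$ throughout $[s,t]$, and every sum of $m$ consecutive $\xi_i$ in the window is at most $\sqrt m\log N$ in absolute value, for all $m$. The conditional probability of its complement is smaller than every power of $1/N$. The complement thus contributes $o(1)$ to the right side of (17), evaluated by (16). We work on this event from now on.

On the window, $Z_\tau-A_\tau=z+O(b)$ and
$$\dot\beta(\tau)=n\cdot(\dot Z_s-\dot A_\tau)/r+o(1). \tag{18}$$
The integral of $Y-\beta$ over any interval of length at most $\varepsilon$ is $O(\varepsilon^{5/2}\log N)$. Integrating by parts on consecutive such intervals gives
$$\hat\beta^{(j)}=(L_\varepsilon*\beta)^{(j)}+O(\varepsilon^{3/2-j}\log N),\qquad j=0,1,2. \tag{19}$$
Since $\beta$ is uniformly Lipschitz, it follows that
$$\hat\beta-\beta=O(\varepsilon),\qquad\hat\beta'=O(1),\qquad\hat\beta''=O(1/\varepsilon).$$
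In particular, $u\cdot h(t)=\rho(0)+o(1)$.

*Step 3: the terms of (16).* We suppress the argument $(\tau-t)/b$ of $\rho$. By (13),
$$h^T\nabla^2\theta\,h=-\rho^2\,\frac{\sin2(\hat\beta-\beta)}{|Z_\tau-A_\tau|^2}.$$
This function is $O(\varepsilon)$ and uniformly Lipschitz. Sum by parts on each of $O(b/\varepsilon)$ intervals of length $\varepsilon$. The last term of (16), multiplied by $b^3$, is then at most
$$Cb^3\,(b/\varepsilon)\,\varepsilon\sqrt{N\varepsilon}\,\log N=C\varepsilon^{1/2}\log N=o(1).$$

For the other two terms, recall that $b^2=\varepsilon$. Direct differentiation gives
$$\varepsilon^2|\ddot h|^2=\rho''^2+\rho^2(\varepsilon\hat\beta'')^2+o(1),\qquad\frac{\nabla\theta\cdot h}\varepsilon=\frac\rho r\,\frac{\hat\beta-\beta}\varepsilon+o(1).$$
Put $\nu(x)=\dot\beta(\varepsilon x)$ and $L_1(x)=\int_{-\infty}^xL-1\{x>0\}$. By (19), at $\tau=\varepsilon x$,
$$\varepsilon\hat\beta''=(L'*\nu)(x)+o(1),\qquad(\hat\beta-\beta)/\varepsilon=(L_1*\nu)(x)+o(1).$$
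Both kernels are odd, so they remove the constant term of (18).

Let $v(x)=\dot A_{\varepsilon x}$ on the window, continued by zero, and define
$$e=\frac{(L'*(n\cdot v))^2}{qr^2}+\frac{(L_1*(n\cdot v))^2}{\sigma^2r^4}. \tag{20}$$
By (E), the continuation outside the window has a negligible effect. The sum in (16) may also be replaced by $N$ times an integral, as $N\varepsilon\to\infty$. Hence $b^3$ times the expression in braces in (16) equals
$$\frac1q\int\rho''^2+\frac1b\int_s^t\rho^2\,e(\tau/\varepsilon)\,d\tau+o(1). \tag{21}$$

*Step 4: comparison with patterns.* Since $\sigma^2r^2=qT^4$,
$$\frac{\omega^2/(qr^2)+T^8\omega^6/(\sigma^2r^4)}{(1+T^4\omega^4)^2}=\frac{\omega^2}{qr^2(1+T^4\omega^4)}.$$
So if $v$ in (20) is a pattern, then $\langle e\rangle=I(z,v)\le\Lambda(\langle v\rangle)$. For general $v$ and an interval $U$, apply this to the periodic extension of $v|_U$. By (E), and because $\Lambda$ is affine,
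$$\int_Ue\le\int_U\Lambda(v)+C.$$
In the variable $x$, the window has length $Mb/\varepsilon$. Split it into intervals of length about $(b/\varepsilon)^{1/2}$, on each of which $\rho^2$ varies by $o(1)$. The second term of (21) is then at most $\Lambda(\bar v_t)\int\rho^2+o(1)$. Substitution in (17) proves (15). ■

#### 3.1.2 From a policy to a slow control

Fix a small $\eta>0$ and write $a^\eta=a_0+(1-\eta)(a-a_0)$. For $a\in K$, this point is at distance at least $\eta\operatorname{dist}(a_0,\partial K)$ from $\partial K$. By Lemma 4, the function
$$c_\eta(y,a,w)=c(y-a^\eta,(1-\eta)w)$$
is finite and continuous on $D\times K\times\{|w|\le V\}$, and
$$c_\eta(y,a,w)\le(1+C_1\eta)\,c(y-a,w), \tag{22}$$
with $C_1$ independent of $\eta$.

Fix $(y,a,w)$ and put $z=y-a$. Since $\lambda(z,\cdot)$ is concave and continuous, it has a strict affine majorant $\Lambda$ with $\Lambda(w)$ arbitrarily close to $\lambda(z,w)$. By Lemma 9(a), we can choose $\Lambda$ and $\rho$ so that the function (14) satisfies
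$$f(w)>\frac{c_\eta(y,a,w)}{1+C_1\eta}-\eta. \tag{23}$$
Both strict inequalities persist nearby. By compactness, there are finitely many triples $(\mathcal R_l,\Lambda_l,\rho_l)$, with functions $f_l$, and a number $d>0$ with the following property. For every $(y,a,w)$, some $f_l$ satisfies (23), and $\mathcal R_l$ contains all points of $\mathcal R$ within $d$ of $y-a$.

Take any policy. Divide $[0,1]$ into blocks $[\tau_j,\tau_{j+1}]$ of equal length $\delta\le d/(2V)$, and put
$$w_j=\delta^{-1}E(A_{\tau_{j+1}}-A_{\tau_j}\mid\mathcal F_{\tau_j}).$$
On block $j$, choose $l$ measurably for the point $(Z_{\tau_j},A_{\tau_j},w_j)$. Let $\pi(\delta)$ be the probability that $Z$ moves more than $d/2$ within some time interval of length $\delta$. Then $\pi(\delta)\to0$ as $\delta\to0$.

Consider a block in $[t_*,1]$ and a window inside it. Apply Lemma 10 to the events that $l$ was chosen and $Z_s-A_s\in\mathcal R_l$. The integrals of $\bar v_t$ and $\dot A_t$ over the block differ by $O(b)$. Since $f_l$ is affine and $l$ is $\mathcal F_{\tau_j}$-measurable,
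$$b^{-3}E\int_{\tau_j}^{\tau_{j+1}}|Z_t-\hat Z_t|^2dt\ge\delta\,Ef_l(w_j)-C\delta\pi(\delta)-o(1), \tag{24}$$
where $C$ does not depend on $\delta$.

Let $\bar A$ start at $a_0$ and have velocity $w_j$ on block $j$. The sequence $A_{\tau_j}-\bar A_{\tau_j}$ is a martingale with increments at most $2V\delta$. Doob's inequality gives $E\sup_t|A_t-\bar A_t|^2\le C\delta$.

Let $B$ be the path $\bar A^\eta$, stopped if it reaches $\partial K$. For each fixed value of the noise sequence, $\dot B$ is a slow control. The noise is independent of the target, so the expected cost of $\dot B$ is at least $J^*$.

As $\delta\to0$, the probability of stopping tends to zero, and $\sup_t|B_t-A_t^\eta|\to0$ in probability, uniformly in $N$ and the policy. The cost $c$ is bounded and uniformly continuous at speeds up to $(1-\eta)V$. Therefore
$$\delta\sum_{\tau_j\ge t_*}Ec_\eta(Z_{\tau_j},A_{\tau_j},w_j)\ge J^*-o_\delta(1), \tag{25}$$
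where $o_\delta(1)\to0$ as $\delta\to0$, with the same uniformity. Combine (23)-(25), and let $N\to\infty$, $\delta\to0$ and $\eta\to0$ in that order. This gives
$$\liminf_NN^{3/8}\inf_AJ_N(A)\ge J^*.$$

### 3.2 Verifying the upper bound

#### 3.2.1 A single window

The posterior mean minimises the mean square error, so it suffices to exhibit one good estimator. Ours demodulates the parallax, which is linear in the inverse range to first order. Bearing and inverse range are also the basis of the modified polar coordinates of [1].

Let $v$ be a pattern with mean $w$, and put $a(x)=\int_0^x(v-w)$. For periodic $\psi$, write $\psi_\varepsilon(\tau)=\psi((\tau-\tau_0)/\varepsilon)$, with $\tau_0$ deterministic. We say that the observer *flies $v$ about $B$* on $[s,t]$ if
$$A_\tau=B_\tau+\varepsilon a_\varepsilon(\tau),\qquad s\le\tau\le t,$$
where $B$ is a straight path in $K$ with velocity $w$, determined by the observations up to time $s$. We work on an $\mathcal F_s$-event on which this holds, with $s=t-Mb$. Put $\zeta=Z-B$. In this subsection, $O(\cdot)$ denotes a bound in every $L^k(P_0)$.

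Let $H_0$ be the average of the observations in $(t-\varepsilon,t]$. Then
$$H_0=\theta(\zeta_t)+O(\varepsilon). \tag{26}$$

Next take $k$ as in Lemma 9(b), supported in $(-M,0)$, and put $k_b(\tau)=b^{-1}k((\tau-t)/b)$. Let $\varphi$ be smooth, with mean zero and the period of $v$, and let $\gamma\in\mathbb R$. Define
$$\chi=-(\varepsilon\varphi_\varepsilon k_b)''+\gamma k_b,\qquad H=\frac1N\sum_i\chi(t_i)Y_i,$$
$$g=\langle\varphi''a\rangle\in\mathbb R^2,\qquad\Phi=g\cdot\nabla\theta+\gamma\theta.$$
We claim that
$$H=\Phi(\zeta_t)+\Xi+O(\varepsilon), \tag{27}$$
where, under $P_0$ and given $\mathcal F_s$, the variable $\Xi$ is centred Gaussian with variance
$$b^3\Big\{q|\nabla\Phi(\zeta_s)|^2\int\tilde k^2+\big(q|\nabla\theta(\zeta_s)|^2\langle\varphi^2\rangle+\sigma^2\langle\varphi''^2\rangle\big)\int k^2+o(1)\Big\}. \tag{28}$$

To prove this, note that for smooth compactly supported $F$, the time derivative of $F(\zeta_\tau)$ has differential
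$$\sqrt q\,\nabla F(\zeta)\cdot dW+\dot\zeta^T\nabla^2F(\zeta)\,\dot\zeta\,d\tau. \tag{29}$$
Replacing the noiseless part of $H$ by an integral costs $O(\varepsilon^2)$. Also $\int|\chi|=O(1/\varepsilon)$, and
$$\theta(Z-A)=\theta(\zeta)-\varepsilon a_\varepsilon\cdot\nabla\theta(\zeta)+O(\varepsilon^2).$$
Up to $O(\varepsilon)$, the noiseless part is thus the sum of $\gamma\int k_b\theta(\zeta)$ and two further terms.

By two integrations by parts and (29), the first is
$$-\int(\varepsilon\varphi_\varepsilon k_b)''\theta(\zeta)\,d\tau=-\varepsilon\sqrt q\int\varphi_\varepsilon k_b\nabla\theta(\zeta)\cdot dW+O(\varepsilon).$$
The second is
$$\int\big[(\varphi''a)_\varepsilon k_b+2\varepsilon(\varphi'a)_\varepsilon k_b'+\varepsilon^2(\varphi a)_\varepsilon k_b''\big]\cdot\nabla\theta(\zeta)\,d\tau.$$
Replace each periodic factor here by its mean. A periodic function of mean zero has a periodic second primitive, so two integrations by parts bound the error by $O(\varepsilon^2/b^2)=O(\varepsilon)$. After the replacement, the middle summand is $O(\varepsilon)$ by one integration by parts, and the last is $O(\varepsilon^2/b^2)$. What remains is $\int k_b\,g\cdot\nabla\theta(\zeta)$.

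Finally, $\tilde k(0)=0$ and $\tilde k'(0)=1$, so (29) gives
$$\int k_b\Phi(\zeta)\,d\tau=\Phi(\zeta_t)+b\sqrt q\int\tilde k\Big(\frac{\tau-t}b\Big)\nabla\Phi(\zeta)\cdot dW+O(b^2).$$
Freezing $\zeta$ at $\zeta_s$ in the two stochastic integrals costs $O(b^{5/2})$. This proves (27), with
$$\Xi=\sqrt q\int_s^t\Big[b\,\tilde k\Big(\frac{\tau-t}b\Big)\nabla\Phi(\zeta_s)-\varepsilon\varphi_\varepsilon k_b\nabla\theta(\zeta_s)\Big]\cdot dW+\frac\sigma N\sum_i\chi(t_i)\xi_i.$$
Averaging the periodic factors yields (28). The cross term is $o(b^3)$ because $\langle\varphi\rangle=0$.

*A pilot estimator.* Suppose $v$ is exciting. Choose $\varphi_1,\varphi_2$ whose vectors $g_1,g_2$ span the space of all attainable $g$, and let $H_1,H_2$ be the corresponding statistics with $\gamma=0$. At every point of $\mathcal R$ the function $n\cdot a$ is nonconstant, so $(g_1\cdot n,g_2\cdot n)\ne0$. Hence the map
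$$z\mapsto(\theta,\ g_1\cdot n/r,\ g_2\cdot n/r)$$
has a Lipschitz inverse on $\mathcal R$. Let $\tilde\zeta_t$ be a measurably chosen point of $\mathcal R$ whose image is nearest to $(H_0,H_1,H_2)$. By (26)-(28) and (T), $b^{-3/2}|\tilde\zeta_t-\zeta_t|$ is bounded in every $L^k(P)$.

*An efficient estimator.* Fix $z\in\mathcal R$, and evaluate $r,u,n,T$ there. For $\varphi$ with $g\cdot n\ne0$, put
$$\lambda_\varphi=\frac{(g\cdot n)^2}{qr^2\langle\varphi^2\rangle+\sigma^2r^4\langle\varphi''^2\rangle}.$$
Take $\varphi$ to be a partial sum of the Fourier series with coefficients $\omega_k^2(n\cdot a_k)/(1+T^4\omega_k^4)$. Then $\lambda_\varphi$ is the corresponding partial sum of (4), so it can be made arbitrarily close to $I(z,v)$. Choose $k$ by Lemma 9(b) for $\lambda_\varphi$, and set $\gamma=g\cdot u/r$. By (13),
$$\nabla\Phi(z)=-(g\cdot n)u/r^2 .$$

Thus $(\theta,\Phi)$ is a diffeomorphism near $z$. Given $\eta'>0$, on a sufficiently small ball of radius $3d$ about $z$,
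$$|z'-z''|\le\Big(\frac{r^2}{|g\cdot n|}+\eta'\Big)|\Phi(z')-\Phi(z'')|+C|\theta(z')-\theta(z'')|. \tag{30}$$
If $|\tilde\zeta_t-z|\le2d$ and the equation $(\theta,\Phi)=(H_0,H)$ has a solution in this ball, let $\hat\zeta_t$ be that solution. Otherwise put $\hat\zeta_t=\tilde\zeta_t$.

Suppose the solution is used. If $\zeta_t$ lies in the ball, the error is controlled by (26), (27) and (30). If it does not, the pilot error is at least $d$, and the error of $\hat\zeta_t$ is at most six times the pilot error. In all cases the normalised error has bounded moments under $P$.

If $|\zeta_s-z|\le d$, then outside an event of vanishing probability the solution is used and $\zeta_t$ lies in the ball. At $\zeta_s=z$, the braces in (28) multiplied by $r^4/(g\cdot n)^2$ equal
$$\int\big(q\tilde k^2+k^2/\lambda_\varphi\big)+o(1).$$
The braces are continuous in $\zeta_s$, and $\varepsilon=o(b^{3/2})$. Using (T), we obtain the following lemma.

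**Lemma 11** *Let $v$ be exciting, $z\in\mathcal R$ and $\eta>0$. There are $M,d>0$ and an estimator $\hat\zeta_t$ with the following properties. They hold uniformly over $t$ and over events $\mathcal E\in\mathcal F_s$, $s=t-Mb$, on which the observer flies $v$ about $B$ on $[s,t]$.*

*(a) The variable $1_{\mathcal E}\,b^{-3/2}|\hat\zeta_t-\zeta_t|$ is bounded in every $L^k(P)$.*

*(b) If $|\zeta_s-z|\le d$ on $\mathcal E$, then*
$$b^{-3}E\big(1_{\mathcal E}|\hat\zeta_t-\zeta_t|^2\big)\le\big(\sqrt2q^{1/4}I(z,v)^{-3/4}+\eta\big)P(\mathcal E)+o(1).$$

#### 3.2.2 From a slow control to a policy

Fix $\eta>0$. Note that $J^*<\infty$, since $w=0$ is a slow control. Contract a nearly optimal slow path towards $a_0$ and use (22). This gives a slow control of cost less than $J^*+\eta$, with speed at most some $V'<V$, whose path stays a fixed positive distance from $\partial K$.

We approximate this control in $L^2(dt\times P)$ in three steps.

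1. Divide $[0,1]$ into equal blocks of length $\delta_0$. Use on each block the average of the control over the preceding block, and use zero on the first.
2. Each value is now a function of the target's positions at earlier irrational times. Approximate it by a continuous function of finitely many of them, with norm at most $V'$.
3. Round these functions to finitely many values of norm at most $V'$, using cells whose boundaries have probability zero.

Set the velocity to zero from the first grid time at which the path is within $V\delta_0$ of $\partial K$. Whatever values are selected, the path then stays a fixed positive distance from $\partial K$. The probability of this stopping tends to zero as the approximation improves, and $c$ is bounded and uniformly continuous at speeds up to $V'$.

We thus obtain a slow control $w$, with path $B$, of cost less than $J^*+2\eta$. It takes finitely many values. They are selected by an almost surely locally constant function of finitely many earlier target positions.

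For each of these values $w$ and each $z\in\mathcal R$, Lemma 4(b) supplies an exciting pattern $v$ with mean $w$ and
$$\sqrt2q^{1/4}I(z,v)^{-3/4}\le c(z,w)+\eta.$$
Take the estimator and the radius $d$ of Lemma 11. Decrease $d$ so that $c(z,w)\le c(z',w)+\eta$ for all $z'\in\mathcal R$ within $d$ of $z$. For each $w$, cover $\mathcal R$ by finitely many of the balls of radius $d/2$. This produces a finite library of patterns and estimators, for which we use a common $M$.

Subdivide the grid into equal blocks $[\tau_j,\tau_{j+1}]$ of length $\delta<t_*$. On the first block, the observer flies any library pattern of mean zero. At each later $\tau_j$ it acts as follows.

1. It selects the slow velocity by the rule above, with the target's positions replaced by their estimates.
2. It projects $\hat\zeta_{\tau_j-b}$ onto $\mathcal R$, and selects a library entry for that velocity whose ball of radius $d/2$ contains the projection.
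3. It flies as many whole periods of that pattern as fit in the block, and uses the slow velocity for the remaining time $O(\varepsilon)$.

For large $N$ this is a policy. The decisions use only past observations, and the oscillations have size $O(\varepsilon)$ and so fit inside $K$. Denote its slow path by $B^N$.

On $[\tau_j+Mb,\tau_{j+1}-b]$, estimate $Z_t$ by $B^N_t+\hat\zeta_t$. By Lemma 11(a), these estimates are consistent whichever entries are selected. The irrational times used by the rule lie in such intervals for large $N$. Hence $P(B^N=B)\to1$.

In the gap around $\tau_j$, extrapolate linearly from the estimates at $\tau_j-2b$ and $\tau_j-b$. By (1), (T) and Lemma 11(a), the mean square error there is $O(b^3)$. The gaps have total length $O(b)$, so they contribute $o(b^3)$ to $J_N$.

At the remaining times in $[t_*,1]$, the probability that $\zeta_s$ is more than $d$ from the selected centre is at most $\pi'(\delta)+o(1)$, where $\pi'(\delta)\to0$ as $\delta\to0$. On that event use Lemma 11(a) and the Cauchy-Schwarz inequality. On its complement use Lemma 11(b). We obtain
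$$\limsup_NN^{3/8}J_N(A)\le E\int_{t_*}^1c(Z_t-B_t,w_t)\,dt+3\eta+C\pi'(\delta)^{1/2}.$$
The constant depends on the library but not on $\delta$. Letting $\delta\to0$ and then $\eta\to0$ completes the proof of Theorem 5. ■

### 3.3 Verifying Corollaries 6 and 7

The lower bound in (8) follows from $c(z,w)\ge c_0|z|^{9/4}$. For the upper bound, move to $a$ by time $t_*$ and remain there.

Suppose $\theta$ varies by less than $\pi/2$ over $\mathcal R$. Then $n(z)\cdot n(z')>0$ for all $z,z'\in\mathcal R$. The zigzag of Proposition 3 for $z$ is therefore exciting, and it attains $\lambda(z,0)$. Let the observer move to an interior point $a$ with $|a-a_0|<Vt_*$. Start the construction of Section 3.2.2 on arrival, with zero slow velocity, a library of zigzags, and a first block that ends before $t_*$. The result is a zigzag policy whose limiting cost is at most $c_0E\int_{t_*}^1|Z_t-a|^{9/4}dt$ plus an arbitrarily small amount.

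Such points $a$ are dense in the set over which the minimum in (8) is taken. The remaining assertions of Corollary 6 follow by comparing the two sides of (8), using $|Z_t-a|\le\operatorname{dist}(Z_t,K)+\operatorname{diam}K$.

For Corollary 7(a), fly one fixed exciting pattern of mean zero about $a_0$ and apply Lemma 11(a).

For Corollary 7(b), the function $x\mapsto\dot A_{\varepsilon x}$ has Lipschitz constant $\varepsilon\alpha_N=o(1)$. The kernels in (20) are odd, so the second term of (21) is $o(1)$. For these policies, the conclusion of Lemma 10 therefore holds with $\mathcal R_0=\mathcal R$ and any constant $\Lambda>0$. By Lemma 9(a),
$$\liminf_NN^{3/8}J_N\ge(1-t_*)\sqrt2\,q^{1/4}\Lambda^{-3/4}.$$
Let $\Lambda\to0$. ■
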